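\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Wasserstein Distances in Random Graphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a latent space random graph has bounded average degree, the latent positions cannot be estimated. We show that the Wasserstein distances between groups of nodes can. More generally, every Optimal Transport (OT) cost built on the Euclidean distance, with or without entropic regularization, is determined by the frequencies of finite trees in the graph. This holds for the Gaussian kernel and any non-singular latent distribution, and for unknown kernels in a nonparametric family when the latent density is positive. We obtain a consistent estimator that needs neither the dimension nor the sparsity level, and works below the percolation threshold. The proof rests on a rigidity theorem: tree frequencies for one kernel determine them for Gaussian kernels of every bandwidth. The latent geometry itself is not determined, as we show with two non-isometric Gaussian mixtures.
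\end{abstract}

\section{Introduction}

Latent space models explain a network by giving each node a hidden position, and making edges likelier between nearby positions \cite{HRH}. Nodes often also carry an observed attribute that splits them into groups. Each group is then a probability distribution on the latent space, and OT \cite{PC} measures how far apart two groups are.

Keriven \cite{Ker} asked whether such distances can be computed from the graph alone. For a fixed connectivity kernel, he showed that \emph{entropic} OT can be estimated when the sparsity level is known, the cost is a given function of the kernel, and the average degree is at least logarithmic in the number $N$ of nodes. His estimators approximate the cost matrix, or its exponential, and appeal to a stability bound. The bound blows up as the regularization $\epsilon$ vanishes, and the faster estimator requires $\epsilon$ to equal the bandwidth of the kernel.

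At bounded degree, the cost matrix cannot be approximated. A positive fraction of the nodes are isolated, and typical neighborhoods are trees. Below the percolation threshold, the graph is essentially a collection of small trees, with no indication of where they lie relative to each other. We prove that \textbf{these trees still determine all Wasserstein distances between the groups}. They do so even in cases where they do not determine the latent distribution up to isometry.

\paragraph{Outline.} Sec.~\ref{sec:background} describes the models. In Sec.~\ref{sec:ident} we state the main identifiability theorem and reduce it to a rigidity property of integral operators. We prove this property for the Gaussian kernel in Sec.~\ref{sec:gauss}, and for unknown kernels in Sec.~\ref{sec:unknown}, where we also treat the geodesic $2$-Wasserstein distance on an unknown manifold. Sec.~\ref{sec:estim} gives an estimator that is consistent as soon as the average degree is at least $N^{-o(1)}$. It also shows that this condition is sharp, that singular distributions must be excluded, and that the geometry is not identifiable. In contrast with \cite{Ker}, our nodes are i.i.d.\ and uniformly weighted, and we prove consistency without a rate.

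\paragraph{Related work.} Latent positions and distances are usually estimated with diverging degrees \cite{SA,AD,HJM}. Concentration of Sinkhorn-rescaled random matrices is studied in \cite{DLP}. At bounded degree, general graphons and block models cannot be estimated consistently \cite{MS,MNS}. Dubin, Gorski and Michelen \cite{DGM} do extract geometry at bounded degree, from the giant component of a geometric graph with vanishing radius. Here the kernel is fixed, and there need not be a giant component.

Our estimator is a method of moments in the sense of \cite{BCL}. The difficulty is to know what the moments identify. Two graphons with equal tree densities are called fractionally isomorphic. Greb\'ik and Rocha \cite{GR} characterize this relation by Markov operators, and our Lemma~\ref{lem:colors} is a labelled version of part of their theorem. See \cite{HHL} for the link with branching processes, and \cite{KBV} for the related question of what message passing can compute on latent space graphs. To our knowledge, it was not known that this relation preserves Wasserstein distances.

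Two ingredients have antecedents in geometry. Averaging over the leaves of a singular Riemannian foliation of a sphere commutes with the Laplacian \cite{LR,MR}. We derive a similar commutation from a single integral identity. Our non-isometric example uses the inequivalent Clifford systems of \cite{FKM}.

\paragraph{Notations.} The norm $\norm{\cdot}$ is Euclidean on $\RR^k$ and Hermitian on $\CC^k$. For $x,y\in\CC^k$ we write $x\cdot y=\sum_i x_iy_i$ and $x^2=x\cdot x$. The Fourier transform of $g$ is $\hat g$, and $\Delta$ is the Laplacian. Function spaces are real. When two models are compared, primes mark the objects of the second one, and never denote derivatives.

\section{Background}\label{sec:background}

Fix $q>0$. All latent distributions have a finite moment of order $q$. A \emph{cost} is a continuous function $\varphi:\RR_+\to\RR_+$ with $\varphi(r)=o(r^q)$ at infinity. For $\epsilon\geq0$, let
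\[
\Ww^\varphi_\epsilon(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int\varphi(\norm{x-y})\,d\gamma+\epsilon\KL(\gamma|\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $0\cdot\infty=0$. For $\epsilon=0$ and $\varphi(r)=r^p$ with $1\le p<q$, this is the $p$-th power of the Wasserstein distance $W_p$. The following standard facts are proved in App.~\ref{app:cont}.

\begin{lemma}\label{lem:cont}
The infimum can be restricted to $\gamma\ll\mu\otimes\nu$. Moreover, $\Ww^\varphi_\epsilon$ is weakly continuous on sets of measures with bounded $q$-th moments.
\end{lemma}

A \emph{model} $\theta=(k,w,\lambda)$ consists of a dimension $k\ge1$, a continuous radial kernel $w:\RR^k\to(0,1]$, and a probability measure $\lambda$ on $\Omega=\RR^k\times\{0,1,2\}$. The nodes are i.i.d.\ pairs $(z_i,\ell_i)\sim\lambda$, $i\le N$. Given these, edges are independent:
\[
a_{ij}\sim\mathrm{Bernoulli}\big(\rho_N\,w(z_i-z_j)\big),\qquad i<j,
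\]
with $0<\rho_N\leq1$. We observe the edges and the labels $\ell_i$, and nothing else. Labels $1$ and $2$ have positive probability and define the groups, while label $0$ marks optional auxiliary nodes. We denote by $\mu$ and $\nu$ the laws of $z$ given $\ell=1$ and $\ell=2$, and by $\lambda_*$ the law of $z$.

Dilating the positions and the kernel together does not change the graph. We fix the unit of length by requiring $w=e^{-1/2}$ on the unit sphere. We consider two classes of models, in both of which $k$ is arbitrary.

\textbf{Gaussian kernel} (class $\Theta^G$). Here $w(x)=e^{-\norm x^2/2}$, and $\lambda_*$ has a non-zero absolutely continuous part. Nothing is assumed about its support or smoothness. In particular, $\mu$ and $\nu$ may be singular if the auxiliary nodes have a density.

\textbf{Unknown kernel} (class $\Theta^U$). Here $w(x)=\int e^{-t\norm x^2}dm_w(t)$ for a probability measure $m_w$ on $(0,\infty)$, and $\lambda_*$ has a density $f$. For some unknown integer $M$,
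\begin{equation}\label{eq:tame}
1-M\norm x^{1/M}\leq w(x)\leq M(1+\norm x)^{-k-1/M},\qquad e^{-M(1+\norm z)^M}\leq f(z)\leq M .
\end{equation}
This covers the kernels $e^{-\norm x^p/2}$ of \cite{Ker} for $0<p\leq2$, Mat\'ern kernels, and kernels with polynomial tails. The density may be any finite mixture of non-degenerate Gaussians.

In this paper, a \emph{tree} $F$ is a finite tree in which some vertices $u$ carry a label $l_u$. If it has $|F|$ vertices, we set
\[
\tau_F=\int_{\Omega^{|F|}}\prod_{uv\text{ edge}}w(z_u-z_v)\prod_{u\text{ labelled}}1_{\ell_u=l_u}\;d\lambda^{\otimes|F|},\qquad c=\frac1{\tau_{\mathrm e}},\qquad t_F=c^{|F|-1}\tau_F,
\]
where $\mathrm e$ is the unlabelled edge. Two models are \textbf{tree-equivalent} if all their \emph{tree densities} $t_F$ agree. When the average degree tends to $d\in(0,\infty)$, the neighborhood of a random node converges to a branching process \cite{BJR}, in which $d^{|F|-1}t_F$ is the mean number of rooted copies of $F$. Models with the same local limit are therefore tree-equivalent.

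\section{Identifiability of OT}\label{sec:ident}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\theta,\theta'$ be tree-equivalent models, both in $\Theta^G$ or both in $\Theta^U$. Then $k=k'$, $w=w'$, $c=c'$, and for every cost $\varphi$ and every $\epsilon\geq0$,
\[
\Ww^\varphi_\epsilon(\mu,\nu)=\Ww^\varphi_\epsilon(\mu',\nu').
\]
\end{theorem}

The proof uses the following self-adjoint operators on $L^2(\lambda)$, where $s>0$:
\[
Tg(z)=c\int w(z-y)\,g(y,\ell)\,d\lambda(y,\ell),\qquad K_sg(z)=\int e^{-\norm{z-y}^2/(2s)}g(y,\ell)\,d\lambda(y,\ell).
\]
We call $D=T1$ the degree function. The next lemma, proved in App.~\ref{app:colors}, gives a common quotient to two tree-equivalent models.

\begin{lemma}[after \cite{GR}]\label{lem:colors}
If $\theta,\theta'$ are tree-equivalent, there are a compact metric probability space $(Q,m)$ and measure-preserving maps $\chi:\Omega\to Q$, $\chi':\Omega'\to Q$ with the following properties. The label is the same function of $\chi$ and of $\chi'$. If $U\bar g=\bar g\circ\chi$ and $U'\bar g=\bar g\circ\chi'$, then $TU=U\bar T$ and $T'U'=U'\bar T$ for one self-adjoint operator $\bar T$ on $L^2(m)$.
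\end{lemma}

We call \emph{basic} the functions of $\chi$ (or of $\chi'$), and define
\[
S=U'U^*:L^2(\lambda)\to L^2(\lambda').
\]
Thus $Sg(\omega')$ is the mean of $g$ given $\chi=\chi'(\omega')$. Both $S$ and $S^*$ are positive and fix constants, so they contract $L^\infty$. Their ranges consist of basic functions, and $E=S^*S$ and $E'=SS^*$ are the conditional expectations given $\chi$ and $\chi'$. We have
\begin{equation}\label{eq:S}
ST=T'S,\qquad S(gh)=Sg\cdot Sh\quad\text{if $g$ is basic.}
\end{equation}
The function $D$ is basic and $SD=D'$. Exchanging the two models exchanges $S$ and $S^*$, so every statement below has a symmetric version.

Theorems~\ref{thm:gauss} and~\ref{thm:unknown} will show that $k,w,c$ agree in the two models and that $S$ also intertwines all the operators $K_s$. Theorem~\ref{thm:main} then follows from the next result.

\begin{proposition}\label{prop:transfer}
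If $SK_s=K_s'S$ for all $s>0$, then $\Ww^\varphi_\epsilon(\mu,\nu)=\Ww^\varphi_\epsilon(\mu',\nu')$ for all $\varphi$ and all $\epsilon\geq0$.
\end{proposition}

\begin{proof}
Multiplying the hypothesis on the right by $U$, and its adjoint by $U'$, gives $K_s'U'=U'\bar K_s$ and $K_sU=U\bar K_s$, where $\bar K_s=U^*K_sU=U'^*K_s'U'$.

Let $\omega=(z,\ell)$ and $\tilde\omega=(\tilde z,\tilde\ell)$ be independent with law $\lambda$, and set $Z=(\chi(\omega),\chi(\tilde\omega),\norm{z-\tilde z})$. For $\bar g\in C(Q)$,
\[
\EE\big[\bar g(\chi(\tilde\omega))\,e^{-\norm{z-\tilde z}^2/(2s)}\,\big|\,\omega\big]=(\bar K_s\bar g)(\chi(\omega)),
\]
and likewise in the second model. Countably many of these test functions determine a law on $Q\times\RR_+$. Hence the law of $Z$ given $\omega$ is a function of $\chi(\omega)$, the same in both models. The same holds given $\tilde\omega$. In particular, $Z$ and $Z'$ have the same law.

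Let $\gamma\in\Pi(\mu,\nu)$ with $\gamma\ll\mu\otimes\nu$. Attach the labels $1$ and $2$ to its two coordinates, and write it as $G\,\lambda\otimes\lambda$. Define $\bar G(Z)=\EE[G|Z]$ and $\gamma'=\bar G(Z')\,\lambda'\otimes\lambda'$. The first marginal of $\gamma'$ has density
\[
\EE[\bar G(Z')|\omega']=\EE[\bar G(Z')|\chi'(\omega')].
\]
This is the same function of $\chi'$ as $\EE[G|\chi(\omega)]=1_{\ell=1}/\lambda(\ell=1)$ is of $\chi$. The second marginal is treated in the same way, so $\gamma'\in\Pi(\mu',\nu')$.

The distance is a coordinate of $Z$, so it has the same law under $\gamma$ and $\gamma'$. Finally,
\[
\KL(\gamma|\mu\otimes\nu)=\EE[G\log G]+\log\big(\lambda(\ell=1)\lambda(\ell=2)\big),
\]
which does not increase when $G$ is replaced by $\bar G$, by Jensen's inequality. Lemma~\ref{lem:cont} gives one inequality between the OT costs, and symmetry gives the other.
\end{proof}

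\section{Gaussian kernel}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
If $\theta,\theta'\in\Theta^G$ are tree-equivalent, then $k=k'$, $c=c'$ and $SK_s=K'_sS$ for all $s>0$.
\end{theorem}

The operator $S$ only sees the supports of the latent distributions, which may be small and irregular. We extend it to entire functions, and show that the extension preserves Lebesgue integrals over the whole space. This forces it to commute with the Laplacian.

We use the Bernstein--Walsh inequality in the following form. If $X\subset\RR^k$ is compact with positive Lebesgue measure and $R>0$, there is $C$ such that every polynomial $r$ of degree at most $n$ satisfies
\begin{equation}\label{eq:BW}
\sup_{z\in\CC^k,\ \norm z\leq R}|r(z)|\leq C^n\sup_X|r| .
\end{equation}
Indeed, such a set is not pluripolar, so its extremal function is locally bounded \cite[Chap.~5]{Kli}.

Let $\Oo$ be the space of entire functions on $\CC^k$ that are real on $\RR^k$, with locally uniform convergence. Let $\Ee\subset\Oo$ be the algebra of functions of exponential type, that is, $|G(z)|\le Ce^{C\norm z}$ for some $C$. Equivalently, $|\partial^\alpha G(0)|\leq C^{|\alpha|+1}$ for some $C$. Set $\Gg=e^{-x^2/2}\Ee$ and
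\[
[G,H]=\sum_\alpha\frac{\partial^\alpha G(0)\,\partial^\alpha H(0)}{\alpha!}.
\]
For $G\in\Ee$, the form $[G,\cdot]$ is continuous on $\Oo$ by Cauchy's estimates. The Fock space $\Ff=\{G\in\Oo:[G,G]<\infty\}$ is a Hilbert space with reproducing kernel $e^{x\cdot y}$. It contains $\Ee$ and embeds continuously in $\Oo$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
\emph{Step 0: reduction to compact supports.} The function $D$ is positive and vanishes at infinity. The sets $\{D>\delta\}$ and $\{D'>\delta\}$ are thus bounded, and they are the preimages of the same subset of $Q$. For small $\delta$, the restrictions of $\lambda_*$ and $\lambda_*'$ to these sets are not singular.

Restrict $\lambda,\lambda',m$ accordingly, keep the constants $c,c'$, and redefine the operators and degree functions with the restricted measures. These measures have equal masses, and all the properties of $S$ listed in Sec.~\ref{sec:ident} persist. It is enough to prove the theorem in this setting and let $\delta\to0$.

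The supports $X,X'$ of $\lambda_*,\lambda'_*$ are now compact, with positive Lebesgue measure. An element of $\Oo$ is therefore determined by its class in $L^2(\lambda)$, and we identify the two.

\emph{Step 1: $S$ maps $\Oo$ continuously to $\Oo'$, and $\Gg$ to $\Gg'$.} Define $J:\Ff\to L^2(\lambda)$ by $JG=\sqrt c\,e^{-x^2/2}G$. Then $JJ^*=T$, so the polar decomposition gives a partial isometry $V$ with $J=T^{1/2}V$ and $JV^*=T^{1/2}$. Since $ST^{1/2}=T'^{1/2}S$, the contraction $P=V'^*SV:\Ff\to\Ff'$ satisfies $J'P=SJ$ and $JP^*=S^*J'$. With $a=\sqrt{c'/c}$, this reads
\begin{equation}\label{eq:SP}
S(e^{-x^2/2}G)=a\,e^{-x^2/2}PG,\qquad S^*(e^{-x^2/2}G')=a^{-1}e^{-x^2/2}P^*G'.
\end{equation}

Let $p_\alpha=P(x^\alpha)$ and $n=|\alpha|$. Constants below do not depend on $\alpha$. As $S$ contracts $L^\infty$, we have $\sup_{X'}|p_\alpha|\leq C^{n+1}$. As $P$ is a contraction, $[p_\alpha,p_\alpha]\leq\alpha!\leq n!$. If $r_\alpha$ is the Taylor polynomial of $p_\alpha$ of degree $n$, the Cauchy--Schwarz inequality gives
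\[
|p_\alpha(z)-r_\alpha(z)|^2\leq n!\sum_{j>n}\frac{\norm z^{2j}}{j!}\leq\norm z^{2n}e^{\norm z^2}.
\]
Hence $\sup_{X'}|r_\alpha|\leq C^{n+1}$ for a larger $C$. Applying \eqref{eq:BW} to $r_\alpha$, we get for every $R$
\begin{equation}\label{eq:growth}
\sup_{\norm z\leq R}|P(x^\alpha)(z)|\leq C_R^{|\alpha|+1}.
\end{equation}
The same bound holds for $P^*$. By summing Taylor series, $P$ and $P^*$ extend to continuous operators between $\Oo$ and $\Oo'$, and \eqref{eq:SP} remains valid. So $S$ and $S^*$ are continuous between these spaces.

If $G\in\Ee$, then $\partial^\alpha(PG)(0)=[G,P^*x^\alpha]$ is bounded by $C^{|\alpha|+1}$, by \eqref{eq:growth} for $P^*$. Thus $PG\in\Ee'$, and $S\Gg\subset\Gg'$. By continuity, $[PG,H']=[G,P^*H']$ for all $H'\in\Oo'$. Define
\[
\langle g,h\rangle=c^{-1}[e^{x^2/2}g,\,e^{x^2/2}h],\qquad g\in\Gg,\ h\in\Oo .
\]
By \eqref{eq:SP} and $a^2/c'=1/c$, the last identity becomes
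\begin{equation}\label{eq:adj}
\langle Sg,h'\rangle'=\langle g,S^*h'\rangle,\qquad g\in\Gg,\ h'\in\Oo'.
\end{equation}

\emph{Step 2: $S$ maps $\Ee$ to $\Ee'$.} We have $D\in\Gg$ because $X$ is compact. For $h\in\Ee$, Step~1 and \eqref{eq:S} give $D'\cdot Sh=S(Dh)\in\Gg'$. So the entire function $Sh$ is a ratio $G_1/G_2$ of elements of $\Ee'$, with $G_2(0)>0$.

Such a ratio has exponential type by a classical argument, which we recall. Fix $z\in\CC^{k'}$ and $r=1+\norm z$. For a constant $C$, the function $Cr-\log|G_2|$ is non-negative on the ball $B(0,2r)$. Its mean there is at most $Cr-\log G_2(0)$, by subharmonicity. Its mean on $B(z,r)\subset B(0,2r)$ is thus $O(r)$. Finally, $\log|Sh(z)|$ is at most the mean of $\log|G_1|-\log|G_2|$ on $B(z,r)$, which is at most $O(r)$.

\emph{Step 3: $S$ commutes with Gaussian convolution.} Let $\mathsf H$ be the convolution with the standard Gaussian density, in either dimension. It preserves $\Ee$. For $g\in\Gg$, let
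\[
I(g)=c^{-1}(2\pi)^{-k/2}\int_{\RR^k}g(x)\,dx .
\]
For $h\in\Ee$, we have $e^{x^2/2}\mathsf Hh(x)=(2\pi)^{-k/2}\int e^{x\cdot y-y^2/2}h(y)\,dy$. Differentiating at $x=0$ and summing against the Taylor coefficients of $e^{x^2/2}g$ yields
\begin{equation}\label{eq:IH}
I(gh)=\langle g,\mathsf Hh\rangle,\qquad g\in\Gg,\ h\in\Ee .
\end{equation}
In particular $I(g)=\langle g,1\rangle$. Since $S^*1=1$, \eqref{eq:adj} and its symmetric version give
\begin{equation}\label{eq:Leb}
I'(Sg)=I(g),\qquad I(S^*g')=I'(g'),\qquad\text{hence}\quad I'(E'g')=I'(g').
\end{equation}

Let $g\in\Gg$ and $h'\in\Ee'$. By Steps~1 and~2, $g\,S^*h'\in\Gg$ and $Sg\cdot h'\in\Gg'$. As $S^*h'$ and $Sg$ are basic,
\[
S(g\,S^*h')=Sg\cdot E'h'=E'(Sg\cdot h').
\]
So \eqref{eq:Leb} gives $I(g\,S^*h')=I'(Sg\cdot h')$. By \eqref{eq:IH} and \eqref{eq:adj}, this means
\[
\langle g,\mathsf HS^*h'\rangle=\langle Sg,\mathsf Hh'\rangle'=\langle g,S^*\mathsf Hh'\rangle .
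\]
Taking $g=e^{-x^2/2}x^\alpha$ for all $\alpha$, we get $\mathsf HS^*=S^*\mathsf H$ on $\Ee'$. By symmetry, $\mathsf HS=S\mathsf H$ on $\Ee$.

\emph{Step 4: $S$ commutes with the Laplacian.} Let $h(x)=\cos(\xi\cdot x+b)$ with $\xi,b$ real, and set $u=Sh\in\Ee'$ and $v=Eh\in\Ee$. The functions $v$ and $D$ are basic and $Sv=u$, so $S(Dv^{2n})=S(Dv^{2n-1}h)=D'u^{2n}$. By \eqref{eq:Leb}, H\"older's inequality and $|h|\le1$,
\[
I'(D'u^{2n})=I(Dv^{2n})=I(Dv^{2n-1}h)\leq I(Dv^{2n})^{1-\frac1{2n}}\,I(D)^{\frac1{2n}} .
\]
Thus $I'(D'u^{2n})\leq I(D)$ for all $n$. Since $D'>0$ everywhere, $|u|\leq1$ on all of $\RR^{k'}$.

In particular $u$ is a tempered distribution. Step~3 gives $\mathsf Hu=e^{-\norm\xi^2/2}u$, that is,
\[
\big(e^{-\norm\zeta^2/2}-e^{-\norm\xi^2/2}\big)\,\hat u(\zeta)=0 .
\]
The first factor is $\norm\zeta^2-\norm\xi^2$ times a smooth function without zeros. Hence $\Delta u=-\norm\xi^2u$, or $\Delta Sh=S\Delta h$. The functions $h$ span a dense subspace of $\Oo$, because their derivatives in $\xi$ at $0$ give all monomials. By Step~1, $\Delta S=S\Delta$ on $\Oo$.

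\emph{Step 5: conclusion.} For $g\in L^2(\lambda)$, the entire functions $g_s=c\,s^{-k/2}K_sg$ and $g'_s=c's^{-k'/2}K'_sSg$ solve the heat equation $\partial_s=\Delta/2$. The map $s\mapsto Sg_s-g_s'\in L^2(\lambda')$ is real-analytic on $(0,\infty)$. By Step~4, its $j$-th derivative at $s=1$ is $2^{-j}\Delta^j(STg-T'Sg)=0$. Therefore
\[
c\,s^{-k/2}SK_s=c's^{-k'/2}K_s'S\qquad\text{for all }s>0.
\]
Apply this to the function $1$ and let $s\to\infty$. Both $SK_s1$ and $K'_s1$ tend to the common mass of the measures, so $k=k'$ and $c=c'$.
\end{proof}

\section{Unknown kernels}\label{sec:unknown}

We now allow the two models to have different kernels, which need not be smooth. Positivity of the density takes the place of analytic continuation.

\subsection{Radial kernels}

\begin{theorem}\label{thm:unknown}
If $\theta,\theta'\in\Theta^U$ are tree-equivalent, then $k=k'$, $w=w'$, $c=c'$ and $SK_s=K_s'S$ for all $s>0$. This remains true if \eqref{eq:tame} is weakened to $w\in L^1$ and $f>0$ a.e.
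\end{theorem}

We use two classical results. By Wiener's theorem \cite[Chap.~9]{Rud}, if $w\in L^1$ and $\hat w$ has no zero, then $w*g=0$ and $g\in L^\infty$ imply $g=0$. By the Titchmarsh--Lions theorem \cite[Thm.~4.3.3]{Hor}, convex hulls of supports add under convolution of compactly supported distributions.

\begin{proof}
\emph{Step 1: the density is basic.} Let $\kappa=c\int w$ and $u=1/(\kappa f)$, so that $Tu=1$. Let $\Lambda$ be the conditional expectation given the position $z$. We extend all operators to non-negative functions by monotone convergence. Then $T'Su=STu=1$, which says that $v=(\Lambda'Su)/u'\ge0$ satisfies $w'*v=\int w'$ a.e.

Since $w'$ is bounded below on balls, the integrals of $v$ over unit balls are uniformly bounded. Any mollification of $v-1$ by a test function is thus bounded, and vanishes by Wiener's theorem. So $\Lambda'Su=u'$, and symmetrically $\Lambda S^*u'=u$. For the bounded, strictly concave function $j(t)=t/(1+t)$, Jensen's inequality gives
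\[
\int j(u)\,d\lambda\leq\int j(Su)\,d\lambda'\leq\int j(u')\,d\lambda'\leq\int j(S^*u')\,d\lambda\leq\int j(u)\,d\lambda .
\]
Equality in the second and fourth inequalities forces $Su=u'$ and $S^*u'=u$. Hence $u$ and $u'$ are the same function of $\chi$ and of $\chi'$.

\emph{Step 2: functional calculus.} Replacing $\lambda,\lambda'$ by the $\sigma$-finite measures $u\lambda,u'\lambda'$ does not change the conditional laws given $\chi,\chi'$. So $S$ is also a contraction from $L^2(u\lambda)$ to $L^2(u'\lambda')$, isometric on basic functions. The position marginal of $u\lambda$ is $dz/\kappa$, and $\Lambda$ is the orthogonal projection of $L^2(u\lambda)$ onto $L^2(\RR^k)$.

Write $\hat w(\xi)/\hat w(0)=\psi(\norm\xi)$. As $\hat w$ is a mixture of Gaussians, $\psi$ is a decreasing homeomorphism from $[0,\infty)$ to $(0,1]$. With $|\nabla|=\sqrt{-\Delta}$, the operator $g\mapsto T(ug)$ equals $\psi(|\nabla|)\Lambda$. By \eqref{eq:S}, $S$ intertwines it with $\psi'(|\nabla|)\Lambda'$, and $E$ commutes with it. These relations pass to bounded Borel functions of these self-adjoint operators. Let $\beta=(\psi')^{-1}\circ\psi$, an increasing homeomorphism of $\RR_+$. For every bounded Borel $\Phi$, the operator $\Phi(|\nabla|)\Lambda$ then preserves basic functions, and
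\begin{equation}\label{eq:calculus}
S\,\Phi(\beta(|\nabla|))\Lambda=\Phi(|\nabla|)\Lambda'S .
\end{equation}

\emph{Step 3: $\beta$ is linear.} For $g\in L^2(\RR^k)$, let $\rad(g)$ be the radius of the smallest centered ball that supports $\hat g$. If $g$ is basic, \eqref{eq:calculus} with $\Phi=1$ shows that $Sg\in L^2(\RR^{k'})$. Taking for $\Phi$ indicators of half-lines, and using that $S$ is injective on basic functions, we get $\rad(Sg)=\beta(\rad(g))$.

For small $\delta$, the function $g_0=1_{D>\delta}$ is basic, non-zero and compactly supported. Its Fourier transform is analytic, hence has full support. For $r>0$, the function $g=1_{[0,r]}(|\nabla|)g_0$ is thus basic, bounded and square integrable, with $\rad(g)=r$. Since $S(g^n)=(Sg)^n$, the Titchmarsh--Lions theorem gives
\[
\beta(nr)=\beta(\rad(g^n))=\rad((Sg)^n)=n\beta(r)
\]
for all integers $n\geq1$. By continuity, $\beta(r)=br$ for some $b>0$.

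\emph{Step 4: conclusion.} Apply \eqref{eq:calculus} with $\Phi(r)=e^{-sr^2/(2b^2)}$ to $g/u$, where $g$ is bounded and supported in $\{u\geq\delta\}$ for some $\delta>0$. Such functions $g$ are dense in $L^2(\lambda)$, and $\Lambda(g/u)=\kappa f\Lambda g$. We obtain
\[
\kappa\,(2\pi s)^{-k/2}SK_s=\kappa'\,(2\pi s/b^2)^{-k'/2}K'_{s/b^2}S .
\]
Applying this to $1$ and letting $s\to\infty$ gives $k=k'$ and $\kappa=\kappa'b^k$. Now $\psi(r)=\psi'(br)$ and $w(0)=w'(0)=1$ imply $w(x)=w'(x/b)$. Both kernels decrease strictly with $\norm x$ and agree on the unit sphere, so $b=1$. All the claims follow.
\end{proof}

\subsection{Heat kernels on manifolds}

The same argument reaches geodesic costs, which are obtained in \cite{Ker} from kernels of vanishing radius. Let $\Mm$ be a closed connected Riemannian manifold, and $H_s$ the kernel of $e^{s\Delta/2}$. A \emph{manifold model} has positions in $\Mm$, with an a.e.\ positive density $f$, and connectivity kernel $H_1/\max H_1$. Tree densities are defined as before.

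\begin{theorem}\label{thm:manifold}
Two tree-equivalent manifold models, possibly on different manifolds, have the same geodesic Wasserstein distance $W_2(\mu,\nu)$.
\end{theorem}

Here not even the dimension is identifiable: multiplying $\Mm$ by a second manifold with its uniform measure leaves all the $t_F$ unchanged.

\begin{proof}
Lemma~\ref{lem:colors} holds for any bounded symmetric kernel, and $Tg=\kappa e^{\Delta/2}(f\Lambda g)$ for a constant $\kappa$. Step~1 above applies, since $v\geq0$ and $e^{\Delta/2}v=1$ imply $v\in L^1$ and then $v=1$. Step~2 applies with $\psi(r)=\psi'(r)=e^{-r^2/2}$. As in Step~4, $S$ intertwines the operators $g\mapsto\int\kappa H_s(\cdot,y)g\,d\lambda$ of the two models. As in Prop.~\ref{prop:transfer}, these operators therefore act in the same way on basic functions.

Let $V_s$ be the OT value for the cost $-\log(\kappa H_s)$ with $\epsilon=1$. Start from $b=1$ and run Sinkhorn's iterations
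\[
a\leftarrow\Big(\int\kappa H_s(\cdot,y)\,b(y)\,d\nu(y)\Big)^{-1},\qquad b\leftarrow\Big(\int\kappa H_s(x,\cdot)\,a(x)\,d\mu(x)\Big)^{-1}.
\]
The kernel is continuous and positive on a compact space, so $\int\log a\,d\mu+\int\log b\,d\nu$ converges to $V_s$ \cite{CGP}. The iterates are the same basic functions in both models, so $V_s=V_s'$.

We conclude with the small-noise limit, as in \cite{Leo}. By Varadhan's formula \cite[Chap.~5]{Hsu}, $-2s\log H_s$ converges uniformly to the squared geodesic distance as $s\to0$. Couplings of finite entropy are weakly dense, by the block approximation of App.~\ref{app:cont} with finite partitions. Hence $2sV_s\to W_2^2(\mu,\nu)$, and likewise in the second model.
\end{proof}

\section{Estimation from a single graph}\label{sec:estim}

\subsection{Moment estimator}

We assume that the average degree is at least $N^{-o(1)}$, that is,
\begin{equation}\label{eq:sparse}
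N^{1+\delta}\rho_N\to\infty\qquad\text{for all }\delta>0 .
\end{equation}
This includes every constant average degree, however small.

Let $\Theta$ be $\Theta^G$ or $\Theta^U$. For an integer $M$, let $\Theta_M\subset\Theta$ consist of the models with $k\leq M$, $\int\norm z^qd\lambda\leq M$, both groups of probability at least $1/M$, and one more condition. For $\Theta^U$, it is \eqref{eq:tame}. For $\Theta^G$, it is that $\lambda_*\geq f_0\,dz$ for some $0\leq f_0\leq1_{\norm z\leq M}$ with $\int f_0\geq1/M$. The sets $\Theta_M$ increase to $\Theta$.

Let $\tilde\tau_F$ be the proportion of injective maps from $F$ to the nodes that preserve edges and labels. Set
\[
\tilde t_F=\frac{\tilde\tau_F}{\tilde\tau_{\mathrm e}^{\,|F|-1}},\qquad\tilde v=\Big(\frac{\log N}{\log\big(2/\min(1,N\tilde\tau_{\mathrm e})\big)}\Big)^{1/3}.
\]
Take the smallest $M$ for which some $\tilde\theta\in\Theta_M$ satisfies
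\begin{equation}\label{eq:fit}
|t_F(\tilde\theta)-\tilde t_F|\leq N^{-1/3}\qquad\text{for all }|F|\leq\tilde v,
\end{equation}
and return such a $\tilde\theta$. If there is no such $M$, or no edge, return a fixed model. We mark the parameters of $\tilde\theta$ with tildes. The next theorem is proved in App.~\ref{app:estim}.

\begin{theorem}\label{thm:estim}
For every $\theta\in\Theta$, every sequence $\rho_N$ satisfying \eqref{eq:sparse}, every cost $\varphi$ and every $\epsilon\geq0$,
\[
\Ww^\varphi_\epsilon(\tilde\mu,\tilde\nu)\longrightarrow\Ww^\varphi_\epsilon(\mu,\nu)\qquad\text{in probability.}
\]
Moreover, $\tilde k\to k$, $\sup|\tilde w-w|\to0$ and $\tilde c\,\tilde\tau_{\mathrm e}/\rho_N\to1$ in probability.
\end{theorem}

The target in \cite{Ker} is the OT cost between the empirical distributions of the two groups. By Lemma~\ref{lem:cont} and the law of large numbers, it has the same limit, so it is estimated consistently as well.

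The search \eqref{eq:fit} is not a practical algorithm. At a fixed accuracy, however, it can be replaced by a local computation, also justified in App.~\ref{app:estim}.

\begin{corollary}\label{cor:local}
Fix $M,\varphi,\epsilon$ and $\eta>0$. Some polynomial in finitely many tree densities approximates $\Ww^\varphi_\epsilon(\mu,\nu)$ within $\eta$, uniformly on $\Theta_M$. If $N\rho_N$ stays in a fixed compact subset of $(0,\infty)$, there are $n,r$ independent of $N$ such that, for large $N$, the balls of radius $r$ around $n$ random nodes suffice to estimate $\Ww^\varphi_\epsilon(\mu,\nu)$ within $2\eta$ with probability at least $1-\eta$.
\end{corollary}

\subsection{What cannot be estimated}

The last theorem, proved in App.~\ref{app:lower}, gives the limits of these results.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] There are two tree-equivalent models in $\Theta^G\cap\Theta^U$, with $k=16$, such that $\nu$ and $\nu'$ are Gaussian mixtures that are not related by any isometry.
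\item[(ii)] There are two tree-equivalent models with Gaussian kernel, each supported on four points of $\RR^2$, whose distances $W_p(\mu,\nu)$ differ for all $p\ge1$.
\item[(iii)] If \eqref{eq:sparse} fails, then for $\varphi(r)=r^p$ with $0<p<q$, and any $\epsilon\geq0$, no estimator of $\Ww^\varphi_\epsilon(\mu,\nu)$ is consistent on all of $\Theta^G$, even if $\rho_N$ is known.
\end{enumerate}
In (i) and (ii), if $N\rho_N\leq1/2$, the laws of the two labelled graphs are within $1/24$ in total variation.
\end{theorem}

By (i), Theorem~\ref{thm:estim} cannot be obtained by first estimating the latent distributions, even in the Gromov--Wasserstein sense. The fitted model may have the wrong geometry, but its transport costs converge to the right values.

\section{Conclusion and outlooks}

The local limit of a latent space graph determines the transport costs between groups of nodes, together with the dimension and the kernel. Estimating these costs requires neither entropic regularization nor growing degrees. The main open question is quantitative. Our argument uses compactness and gives no bound on the size of the trees needed for a given accuracy. Such a bound would yield a rate on $\Theta_M$, and would be a first step toward a practical algorithm. It would also be interesting to find the smallest dimension in which tree densities fail to determine the latent distribution.

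\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:cont}}\label{app:cont}

We use the shadow construction of \cite{EN}. Let $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, with bounded $q$-th moments. Couple $\mu$ with $\mu_n$, and $\nu$ with $\nu_n$, so that the displacements tend to $0$ in probability. Applying the two resulting Markov kernels independently sends $\Pi(\mu,\nu)$ into $\Pi(\mu_n,\nu_n)$, and $\mu\otimes\nu$ to $\mu_n\otimes\nu_n$. By the data processing inequality, the entropy term does not increase.

The transport term changes by $o(1)$, uniformly over couplings. Indeed, the cost is uniformly continuous on compact sets, and uniformly integrable because $\varphi(r)=o(r^q)$. The reversed kernels give the opposite inequality, which proves continuity.

For the first claim, partition $\RR^k$ into cubes of side $1/n$. Use the kernels that resample a point within its cube, according to $\mu$ or to $\nu$. This is the block approximation of \cite{CDPS}. It preserves the marginals, makes every coupling absolutely continuous with respect to $\mu\otimes\nu$, and increases the objective by at most $o(1)$.

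\subsection{Proof of Lemma \ref{lem:colors}}\label{app:colors}

For a rooted tree $F$, let $h_F(\omega)$ be the integral defining $t_F$, with the variable of the root fixed at $\omega$. A product $h_{F_1}h_{F_2}$ is the function of the tree obtained by gluing the roots, or $0$ if their labels conflict. Also $Th_F=h_{F^+}$, where $F^+$ has a new unlabelled root attached to the old one.

Let $\chi=(h_F)_F$. Both $\chi$ and $\chi'$ take values in $Q=\prod_F[0,\max(c,c')^{|F|}]$. Their mixed moments are tree densities or zero, so they have the same law $m$. Trees with one vertex give the constant $1$ and the indicators of the labels.

By the gluing rule, every polynomial in the coordinates $b_F$ of $Q$ is $m$-a.e.\ a linear combination of them. The $b_F$ thus span a dense subspace of $L^2(m)$. Since $TUb_F=Ub_{F^+}$ and $T'U'b_F=U'b_{F^+}$, the lemma holds with $\bar T=U^*TU=U'^*T'U'$.

\subsection{Proof of Theorem \ref{thm:estim} and Corollary \ref{cor:local}}\label{app:estim}

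\emph{Compactness.} Say that models converge if $k$ is eventually constant, $\lambda$ converges weakly and $w$ converges uniformly. Then $\Theta_M$ is compact, for the following reasons. The moment bound gives tightness of $\lambda$. The conditions on $\lambda$ are weakly closed, using weak-$*$ compactness of the functions $f_0$ for $\Theta^G$. For $\Theta^U$, the lower bound on $w$ makes the measures $m_w$ tight on $[0,\infty)$, and the upper bound excludes an atom at $0$ in the limit. The kernels then converge pointwise along a subsequence, and uniformly because they are monotone in $\norm x$.

The quantities $t_F$, $k$, $w$, $c$ and $\Ww^\varphi_\epsilon(\mu,\nu)$ are continuous on $\Theta_M$, the last by Lemma~\ref{lem:cont}. By Theorem~\ref{thm:main}, they depend only on $(t_F)_F$. They are therefore continuous functions on the compact image of $\Theta_M$ under $\theta\mapsto(t_F)_F$, with the product topology.

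\emph{Concentration.} Let $|F|=v\le N$ and $d_N=\min(1,N\rho_N)$. Then $\EE\tilde\tau_F=\rho_N^{v-1}\tau_F$. Two potential copies of $F$ on disjoint nodes are independent. A proportion at most $(v^2/N)^j$ of the pairs of copies share exactly $j\geq1$ nodes, and such copies share at most $j-1$ edges. Hence
\[
\operatorname{Var}\big(\tilde\tau_F/\rho_N^{v-1}\big)\leq\sum_{j=1}^v\Big(\frac{v^2}N\Big)^j\rho_N^{-(j-1)}\leq\frac{v^{2v+1}}{N\,d_N^{\,v}} .
\]
Let $v_N=(\log N/\log(2/d_N))^{1/2}$, which tends to infinity by \eqref{eq:sparse}. We have $v_N=O(\sqrt{\log N})$ and $d_N^{-v_N}\leq N^{1/v_N}$. So there are $N^{o(1)}$ trees with $|F|\leq v_N$, and each has variance at most $N^{-1+o(1)}$, uniformly.

By Chebyshev's inequality and a union bound, with probability tending to one, $|\tilde\tau_F/\rho_N^{|F|-1}-\tau_F|\leq N^{-2/5}$ for all these trees. On this event, for large $N$ and a constant $C$ depending on $c$,
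\[
\max_{|F|\leq v_N}|\tilde t_F-t_F|\leq C^{v_N}N^{-2/5}\leq N^{-1/3}.
\]
Moreover, $\min(1,N\tilde\tau_{\mathrm e})$ is within a constant factor of $d_N$. So $\tilde v$ is of order $v_N^{2/3}$: it tends to infinity and is eventually below $v_N$.

\emph{Consistency.} Let $\theta\in\Theta_{M_0}$. On the event above, $\theta$ satisfies \eqref{eq:fit}, so $\tilde\theta\in\Theta_{M_0}$ and $|t_F(\tilde\theta)-t_F(\theta)|\leq2N^{-1/3}$ for $|F|\leq\tilde v$. The continuity established above, together with $\tilde\tau_{\mathrm e}/\rho_N\to1/c$, proves Theorem~\ref{thm:estim}.

\emph{Local estimation.} The first claim of Cor.~\ref{cor:local} is the Stone--Weierstrass theorem on the image of $\Theta_M$. For the second, root each tree $F$ that appears in the polynomial, as well as the edge. Up to a factor $1+o(1)$, $N^{|F|-1}\tilde\tau_F$ is the average over nodes of the number of copies of $F$ rooted at that node.

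This number depends on a ball of radius at most $|F|$. Counting overlapping copies as above, its second moment is at most $C_F\sum_{j=1}^{|F|}(N\rho_N)^{2|F|-j-1}$, which is bounded. By Chebyshev's inequality, a bounded number of random nodes estimates these averages to any fixed accuracy and confidence. The denominators of the $\tilde t_F$ cause no difficulty, since $N\rho_N\tau_{\mathrm e}$ is bounded below on $\Theta_M$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:TV}
Suppose that $\tau_F=\tau_F'$ for all $|F|\leq v$, where $v\le\infty$. For the same $\rho_N$, the total variation distance between the two labelled graphs is at most the probability that an Erd\H os--R\'enyi graph $G(N,\rho_N)$ has a cycle or a component with more than $v$ nodes.
\end{lemma}

\begin{proof}
Draw $G_0\sim G(N,\rho_N)$ independently of the nodes, and keep each edge $ij$ with probability $w(z_i-z_j)$. Given $G_0$, the observations on its components are independent. On a tree component with at most $v$ nodes, expand the factors $1-w$ of the deleted edges. The probability of each outcome becomes a polynomial in the $\tau_F$ with $|F|\leq v$, so it is the same in both models.
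\end{proof}

For $N\rho_N\leq1/2$, the mean number of cycles is at most $\sum_{j\geq3}2^{-j}/(2j)\leq1/24$. The examples for (i) and (ii) will have $\tau_F=\tau'_F$ for all $F$, which gives the last claim of the theorem. It is enough to check this equality on fully labelled trees.

\emph{Proof of (i).} Identify $\RR^8$ with pairs of quaternions, and let $u_1,\ldots,u_4$ be the standard basis of the quaternions. Set $\Sigma_j(x,y)=(u_jy,\bar u_jx)$ for $j\le4$, and $\Sigma_5=\Sigma_1\Sigma_2\Sigma_3\Sigma_4$. These are five anticommuting symmetric involutions, with product $I$. On $\RR^{16}$, for each choice of sign, the matrices $\Sigma_j^\pm=\Sigma_j\oplus(\pm\Sigma_j)$ are also anticommuting symmetric involutions. Give each group probability $1/2$, and let
\[
\mu^\pm=\mathcal N(0,I),\qquad\nu^\pm=\frac15\sum_{j=1}^5\mathcal N\Big(0,\big(I+\tfrac12\Sigma_j^\pm\big)^{-1}\Big).
\]

For $b\in\RR^5$ and $b_0\geq\norm b$, let $B=b_0I+\sum_jb_j\Sigma_j^\pm$. The matrix $\sum_jb_j\Sigma_j^\pm$ has square $\norm b^2I$ and trace zero. So $B$ has eigenvalues $b_0+\norm b$ and $b_0-\norm b$, each eight times. Consequently $B(I+B)^{-1}$ has the same form, and neither its coefficients nor $\det B$ and $\det(I+B)$ depend on the sign. For $g_B(x)=e^{-x\cdot Bx/2}$, we have
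\[
g_{B_1}g_{B_2}=g_{B_1+B_2},\qquad w*g_B=\frac{(2\pi)^8}{\sqrt{\det(I+B)}}\,g_{B(I+B)^{-1}},\qquad\int g_B=\frac{(2\pi)^8}{\sqrt{\det B}},
\]
the last for invertible $B$. Expanding the mixtures and integrating out the leaves one at a time computes $\tau_F$ with these three rules. So $\tau_F$ does not depend on the sign.

An isometry sending $\nu^+$ to $\nu^-$ is linear, as both are centered. Distinct Gaussian densities are linearly independent, so it conjugates the $\Sigma_j^+$ to a permutation of the $\Sigma_j^-$. It must then preserve $|\operatorname{tr}(\Sigma^\pm_1\cdots\Sigma^\pm_5)|$. This number is $16$ for one sign and $0$ for the other, a contradiction.

\emph{Proof of (ii).} Give each group probability $1/2$. Let $\mu=\mu'$ be uniform on $\{(\pm1,0)\}$, $\nu$ uniform on $\{(0,\pm1)\}$, and $\nu'$ uniform on $\{(\pm1,b)\}$, where $b=\sqrt{2\log\cosh1}$. In both models, the mean of the kernel from any point to its own group is $(1+e^{-2})/2$. The mean to the other group is $e^{-1}=e^{-b^2/2}(1+e^{-2})/2$. Integrating out leaves gives $\tau_F=\tau_F'$. However, $W_p(\mu,\nu)=\sqrt2$ and $W_p(\mu',\nu')=b<1$.

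\emph{Proof of (iii).} There is $\delta>0$ with $N\rho_N\leq N^{-\delta}$ along a subsequence. Fix an integer $v>1/\delta$. Along this subsequence, the mean number of cycles of $G(N,\rho_N)$ tends to $0$. So does the mean number of subtrees with $v+1$ nodes, which is $O(N(N\rho_N)^v)$. By Lemma~\ref{lem:TV}, it suffices to find two models in $\Theta^G$ with the same $\tau_F$ for $|F|\le v$ and different OT costs.

Take $k=1$, groups of probability $1/2$, $\nu=\delta_0$, and $\mu_h=(1+h)\,dx$ on $[1,2]$. Here $h$ lies in the open unit ball of the space $\mathcal V$ of continuous functions on $[1,2]$ with zero integral. There is only one coupling, so $\Ww^\varphi_\epsilon(\mu_h,\nu)=\int x^p\,d\mu_h$ for all $\epsilon$.

The map $\Psi(h)=(\tau_F)_{|F|\leq v}$ is polynomial. Choose $h_0$ at which its differential has maximal rank $r$. The components of this differential have the form $\eta\mapsto\int_1^2\eta\,g_F$. Each $g_F$ is a linear combination of products of Gaussian convolutions of finite measures, possibly with a constant term, so it is bounded and analytic on $\RR$. As $x^p$ is analytic and unbounded on $(0,\infty)$, it is not a combination of $1$ and the $g_F$ on $[1,2]$. Hence some $\eta_0\in\mathcal V$ in the kernel of the differential has $\int x^p\eta_0\neq0$.

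Restrict $\Psi$ to the affine space through $h_0$ spanned by $\eta_0$ and by $r$ directions on whose span the differential is injective. By maximality, the rank is constant near $h_0$. By the constant rank theorem, the level set through $h_0$ is locally a curve tangent to $\eta_0$. The OT cost is not constant along this curve, which concludes the proof.

\end{document}
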